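\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\model}{\mathcal{M}}
\newcommand{\polya}{\mathcal{M}_{\mathrm{Polya}}}
\newcommand{\vstate}{\bm{\theta}}
\newcommand{\vmact}{\bm{\pi}}
\newcommand{\extreg}{\textnormal{\textsc{ExtReg}}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}

\title{Next-Token Robustification and Conservation of Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
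We revisit the robustification theorem of Mohri, Sanford, Schneider, Vodrahalli and Wu: every next-token prediction model is close in total variation (TV) distance to a model whose quantal best responses have low regret on all sequences. We give a simpler proof, based on a different online construction. The construction keeps one weight for the given model and one for each action, and predicts by maximizing a weighted log-likelihood. The first-order condition says that the weights always sum to one. Both guarantees then follow because no weight exceeds one. The proof uses no auxiliary no-regret algorithm, stopping time or concentration inequality.

The bounds also improve. With horizon $T$ and action set $A$, we obtain TV distance $\eps$ and regret $\bigl(\log|A|+8\sqrt{\log(|A|/\eps)}\bigr)/\sqrt{T}$, for any finite alphabet. Since the original statement names a particular switching rule, we also give a short, complete proof for that rule.
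\end{abstract}

\section{Introduction}

A next-token predictor can be used to make decisions. One reads the tokens as states of the world and, in each round, plays an action that does well against the predicted state. This is sensible when the states come from the distribution that the model has learned. When an adversary picks them, the decision maker may do much worse than a single fixed action.

\citet{mohri2026} showed that a very small change to the model removes this risk. Their main result (Theorem~3.1 of their paper) takes any model $\model_0$ and any $\alpha>0$, and builds a model $\model$ with
\begin{equation}\label{eq:target}
\text{worst-case regret }\;O\!\left(\frac{\log(|A|T)+\sqrt{(1+\alpha)\log T}}{\sqrt T}\right),
\qquad
\text{TV distance at most }|A|\,T^{-\alpha}
\end{equation}
from $\model_0$.\footnote{A parenthesis is missing in their printed statement. We use the stronger reading, which is the bound reached in their proof.} Their model copies $\model_0$ until a test detects excess regret, and then switches to a Polya urn. The two guarantees have separate proofs. The regret bound splits the horizon at the switching time, interprets the urn as Hedge with a time-varying learning rate, and invokes the analysis of that algorithm. The TV bound compares quantal with exact best responses, builds a supermartingale, and applies Azuma's inequality and a union bound.

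Is there a single reason for both guarantees? We show that there is. For a suitable model, both are read off from one identity, and that identity says that a derivative vanishes at a maximum.

\subsection{Our Results}

We keep the setting of \citet{mohri2026} unchanged, including the response rule and its temperature. Like theirs, our construction is deterministic, runs online, and queries $\model_0$ once per round.

\begin{itemize}[leftmargin=*]
\item First, we robustify any model to within TV distance $\eps$, with regret $\bigl(\log|A|+8\sqrt{\log(|A|/\eps)}\bigr)/\sqrt T$ \textbf{(Theorem~\ref{thm:main})}. Taking $\eps=T^{-\alpha}$ gives~\eqref{eq:target}, without the term $(\log T)/\sqrt T$ in the regret or the factor $|A|$ in the distance. Besides differentiation, the proof uses two inequalities: entropy is at most $\log|A|$, and $\log(1+x)\ge x-x^2$ for $|x|\le 1/2$. This proof is our main contribution.

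\item Second, we prove~\eqref{eq:target} for the original switching rule, so that the theorem is also covered in its literal form \textbf{(Theorem~\ref{thm:switch})}. This argument streamlines the original one and makes its dependence on the alphabet size explicit. Theorem~\ref{thm:main} does not use it.
\end{itemize}

\subsection{Related Work}

The proof of \citet{mohri2026} is the only earlier proof of the robustification theorem that we know. We do not address their results on bounded contexts and transformers. Our argument draws on the following lines of work.

\paragraph{Defensive Forecasting} Choosing a forecast so that a sum of nonnegative weights cannot grow is the method of defensive forecasting \citep{vovk2005defensive}, which goes back to \citet{levin1976}; see \citet{perdomo2025} for a survey. \citet{vovk2005convex} bounds the regret of best responses to such forecasts by separating predicted loss from realized loss, as we do. The closest constructions are those of \citet{vovk2007} and \citet{chernov2010}, who use likelihood ratios as weights and allow experts whose advice depends on the forecast, and of \citet{chernov2009}, who combine several loss functions in one sum. Our algorithm is an instance of this method. In general the forecast is obtained from the intermediate value theorem (for two states) or from a fixed-point or minimax theorem. Our observations are that the method yields robustification, and that for quantal responses the forecast is just the maximizer of an explicit concave function.

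\paragraph{Multiplicative Weights with a Favored Benchmark} The update $w\leftarrow w(1+\lambda g)$ and its analysis by $\log(1+x)\ge x-x^2$ come from the Prod algorithm \citep{cesabianchi2007}. \citet{evendar2008} and \citet{sani2014} put almost all the initial weight on one benchmark, and so obtain constant regret against it. We use the same kind of initialization, but score the benchmark by likelihood, which gives closeness in distribution.

\paragraph{Forecasting for Decision Makers} \citet{kleinberg2023} and \citet{roth2024} design forecasts that give low regret to the agents who respond to them. The latter paper includes quantal responses. The additional requirement here is to stay close to a prescribed distribution over sequences.

\section{Model and Preliminaries}

\paragraph{Notation} We write $\Delta(S)$ for the distributions on a finite set $S$, and identify each element of $S$ with its point mass. Sequences are bold, and $\vstate^t=(\theta_1,\dots,\theta_t)$. Logarithms are natural. All proofs are in Appendix~\ref{app:proofs}.

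\subsection{Next-Token Prediction}

Fix a finite alphabet $\Theta$ of states and a horizon $T\ge2$. A \emph{model} $\model$ assigns a prediction $\model(\vstate^{t-1})\in\Delta(\Theta)$ to each prefix. It induces the distribution $D=D(\model)$ on $\Theta^T$ given by
\[
D(\vstate)=\prod_{t=1}^T\model(\theta_t\mid\vstate^{t-1}).
\]
We compare distributions by $\dtv(D,D_0)=\max_{E\subseteq\Theta^T}\bigl(D_0(E)-D(E)\bigr)$. Following the standing convention of \citet{mohri2026}, the given model $\model_0$ has full support.

\subsection{Adversarial Online Decision Making}

A decision maker has a finite action set $A$ and a utility $U:A\times\Theta\to[-1,1]$, extended bilinearly to $\Delta(A)\times\Delta(\Theta)$. In round $t$ they choose $\pi_t\in\Delta(A)$ and then see $\theta_t$. Their \emph{external regret} is
\[
\extreg(\vmact,\vstate)=\max_{a\in A}\frac1T\sum_{t=1}^T\bigl[U(a,\theta_t)-U(\pi_t,\theta_t)\bigr].
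\]
It is never more than $2$.

\subsection{Quantal Responses to Predictions}

Set $\eta=1/\sqrt T$. The \emph{quantal best response} to $\mu\in\Delta(\Theta)$ is the mixed action $q_\mu$ with
\[
q_\mu(a)=\frac{e^{U(a,\mu)/\eta}}{\sum_{b\in A}e^{U(b,\mu)/\eta}}.
\]

\begin{definition}[Worst-Case Regret]
The \emph{worst-case regret} of $\model$ is the maximum of $\extreg(\vmact,\vstate)$ over $\vstate\in\Theta^T$, where $\pi_t$ is the quantal best response to $\model(\vstate^{t-1})$. The model is \emph{low-regret} if this is $o(1)$ as $T\to\infty$.
\end{definition}

We split the regret of one round into the part that $\mu$ predicts and a remainder:
\begin{equation}\label{eq:split}
U(a,\theta)-U(q_\mu,\theta)=\bigl[U(a,\mu)-U(q_\mu,\mu)\bigr]+g_\mu(a,\theta).
\end{equation}
This defines the \emph{unexpected regret} $g_\mu(a,\theta)\in[-4,4]$. Two standard properties of the softmax say that the predicted part is small and that the remainder is a derivative.

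\begin{lemma}\label{lem:softmax}
For all $\mu\in\Delta(\Theta)$, $a\in A$ and $\theta\in\Theta$:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $U(a,\mu)-U(q_\mu,\mu)\le\eta\log|A|$.
\item The derivative of $\mu\mapsto\eta\log q_\mu(a)$ in the direction $\theta-\mu$ is $g_\mu(a,\theta)$.
\end{enumerate}
\end{lemma}

\section{Robustification by Conservation of Weight}

Let $D_0=D(\model_0)$. We want to bound two kinds of quantity on every sequence. The first is the likelihood ratio $D_0(\vstate)/D(\vstate)$, which controls the TV distance. The second is the total unexpected regret of each action, which controls the regret by Lemma~\ref{lem:softmax}(i).

Algorithm~\ref{alg:main} records the first in a weight $v$ and the second in weights $w(a)$. The weight $v$ starts at $1-\eps$, and the actions share the remaining $\eps$. The prediction maximizes an objective with two terms. One pulls it toward $\model_0$. The other pulls its quantal response toward the actions of large weight. The objective is chosen so that \emph{its derivative toward a state equals the change in total weight if that state occurs}. At the maximum, therefore, no state can change the total.

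\begin{algorithm}[ht]
\caption{Robustification by a weighted log-likelihood}
\label{alg:main}
\begin{algorithmic}
\Require Model $\model_0$, utility $U$, parameter $\eps\in(0,1)$, states $\theta_1,\theta_2,\dots$ revealed in order.
\Ensure The predictions $\model(\vstate^{t-1})=\mu_t$.
\State Set $\lambda\gets\min\bigl\{\tfrac18,\ \tfrac14\sqrt{\log(|A|/\eps)/T}\bigr\}$, \ $v_0\gets1-\eps$, \ and $w_0(a)\gets\eps/|A|$ for all $a\in A$.
\For{$t=1,\dots,T$}
\State Let $p_t\gets\model_0(\vstate^{t-1})$. Predict the maximizer $\mu_t\in\Delta(\Theta)$ of
\[
J_t(\mu)=v_{t-1}\sum_{\theta\in\Theta}p_t(\theta)\log\mu(\theta)\;+\;\lambda\eta\sum_{a\in A}w_{t-1}(a)\log q_\mu(a).
\]
\State Observe $\theta_t$, and set
\[
v_t\gets v_{t-1}\,\frac{p_t(\theta_t)}{\mu_t(\theta_t)},
\qquad
w_t(a)\gets w_{t-1}(a)\bigl(1+\lambda\,g_{\mu_t}(a,\theta_t)\bigr)\quad\text{for all }a\in A.
\]
\EndFor
\end{algorithmic}
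\end{algorithm}

\begin{theorem}\label{thm:main}
For every model $\model_0$ and every $\eps\in(0,1)$, Algorithm~\ref{alg:main} defines a model $\model$, with $D=D(\model)$, such that:
\begin{itemize}
\item The worst-case regret of $\model$ is at most $\dfrac{\log|A|+8\sqrt{\log(|A|/\eps)}}{\sqrt T}$.
\item $D(\vstate)\ge(1-\eps)D_0(\vstate)$ for all $\vstate\in\Theta^T$. In particular, $\dtv(D,D_0)\le\eps$.
\end{itemize}
\end{theorem}

For any $\alpha>0$, the choice $\eps=T^{-\alpha}$ gives distance at most $T^{-\alpha}$ and regret
\[
O\!\left(\frac{\log|A|+\sqrt{\alpha\log T}}{\sqrt T}\right)
\]
with an absolute constant. This implies~\eqref{eq:target}. For fixed $A$, the model remains low-regret whenever $\eps=e^{-o(T)}$.

\paragraph{Computing the Prediction} Each round requires one concave maximization over $\Delta(\Theta)$, and it need not be exact. Suppose a deterministic solver returns a full-support $\mu_t$ at which the derivative of $J_t$ in every direction $\theta-\mu_t$ is at most $\eps/T$. Then the total weight stays at most $1+\eps$. The same proof gives distance at most $2\eps$, with $\log(2|A|/\eps)$ replacing $\log(|A|/\eps)$ in $\lambda$ and in the regret bound.

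\paragraph{Several Decision Problems} Suppose that $U$ is known only to lie in a finite family, with $N$ pairs $(U,a)$ in all. Give each pair its own weight, initially $\eps/N$, and its own term in $J_t$. The same proof gives one model that serves the whole family, with $\log(N/\eps)$ replacing $\log(|A|/\eps)$.

\section{Robustification by Switching}

Theorem~\ref{thm:main} already provides a robustification with the guarantees~\eqref{eq:target}. The rule of \citet[Algorithm~1]{mohri2026} has merits of its own: it is in closed form, and it agrees exactly with $\model_0$ until it switches. We therefore prove~\eqref{eq:target} for it as well.

The \emph{Polya urn model} is
\[
\polya(\theta\mid\vstate^{t-1})=\frac{1+|\{s<t:\theta_s=\theta\}|}{|\Theta|+t-1}.
\]
Let $\rho_t$ and $h_t$ be the quantal best responses to $\model_0(\vstate^{t-1})$ and $\polya(\vstate^{t-1})$. The \emph{switching model} predicts $\polya(\vstate^{t-1})$ if some $1\le s<t$ satisfies
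\begin{equation}\label{eq:test}
\extreg(\bm\rho^s,\vstate^s)-\extreg(\bm h^s,\vstate^s)\ge\eta\log|A|+\sqrt{8(1+\alpha)(\log T)/s},
\end{equation}
where both regrets are averages over $s$ rounds. Otherwise it predicts $\model_0(\vstate^{t-1})$. The best fixed action cancels on the left of~\eqref{eq:test}, so the test watches a single running sum. No union bound over actions is needed.

\begin{theorem}\label{thm:switch}
For every model $\model_0$ and every $\alpha>0$, the switching model $\model$, with $D=D(\model)$, satisfies:
\begin{itemize}
\item The worst-case regret of $\model$ is at most
\[
\frac{3\log|A|+\frac12(1+\log T)+\sqrt{8(1+\alpha)\log T}}{\sqrt T}+\frac{2|\Theta|+2}{T}.
\]
\item $\dtv(D,D_0)\le T^{-\alpha}$.
\end{itemize}
\end{theorem}

This gives~\eqref{eq:target} for a fixed alphabet, and more generally for $|\Theta|=O(\sqrt T\log T)$. For this rule some condition on the alphabet is necessary. Take $\model_0=\polya$, so that $\model=\polya$, and suppose $|\Theta|>T$. Let one action always pay $0$, and let a second pay $1$ at a state $\theta^*$ and $-1$ elsewhere. On the constant sequence $\theta^*$, the urn never gives $\theta^*$ probability above $1/2$. The second action is thus played with probability at most $1/2$, and the regret is at least $1/2$. Theorem~\ref{thm:main} needs no such condition.

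\appendix

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:softmax}}

\begin{proof}
By definition,
\[
\eta\log q_\mu(a)=U(a,\mu)-\eta\log\sum_{b}e^{U(b,\mu)/\eta}.
\]
Subtracting from this identity its average over $a\sim q_\mu$ gives $U(a,\mu)-U(q_\mu,\mu)=\eta\log q_\mu(a)+\eta H(q_\mu)$, where $H$ is the entropy. Since $q_\mu(a)\le1$ and $H\le\log|A|$, this proves (i). Differentiating the identity in the direction $\theta-\mu$ gives $[U(a,\theta)-U(a,\mu)]-[U(q_\mu,\theta)-U(q_\mu,\mu)]=g_\mu(a,\theta)$, which is (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix any $\vstate\in\Theta^T$ and write $g_t(a)=g_{\mu_t}(a,\theta_t)$, so that $|\lambda g_t(a)|\le1/2$.

If the weights entering round $t$ are positive, then $J_t$ is strictly concave and tends to $-\infty$ at the boundary of $\Delta(\Theta)$. So it has a unique maximizer $\mu_t$, which has full support, and the new weights are positive too. By induction, the algorithm is well defined.

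At this interior maximum, the derivative of $J_t$ in the direction $\theta_t-\mu_t$ is zero. By Lemma~\ref{lem:softmax}(ii), this says
\[
0=v_{t-1}\Bigl(\frac{p_t(\theta_t)}{\mu_t(\theta_t)}-1\Bigr)+\lambda\sum_a w_{t-1}(a)\,g_t(a)
=(v_t-v_{t-1})+\sum_a\bigl(w_t(a)-w_{t-1}(a)\bigr).
\]
Hence the weights always sum to $1$, and each of them is at most $1$:
\[
v_T=(1-\eps)\frac{D_0(\vstate)}{D(\vstate)}\le1,
\qquad\qquad
w_T(a)=\frac{\eps}{|A|}\prod_{t=1}^T\bigl(1+\lambda g_t(a)\bigr)\le1.
\]

The first inequality says that $D\ge(1-\eps)D_0$. Thus $D_0(E)-D(E)\le\eps$ for every $E\subseteq\Theta^T$.

In the second, take logarithms and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. With $L=\log(|A|/\eps)$, this gives $\lambda\sum_t g_t(a)\le L+16\lambda^2T$ for every $a$. By~\eqref{eq:split} and Lemma~\ref{lem:softmax}(i),
\[
\extreg(\vmact,\vstate)\le\eta\log|A|+\frac{L}{\lambda T}+16\lambda .
\]
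If $\lambda=\frac14\sqrt{L/T}$, the last two terms sum to $8\sqrt{L/T}$, as claimed. Otherwise $8\sqrt{L/T}>4$, and the claim holds because regret is at most $2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:switch}}

Only this proof uses the following two classical inequalities (\citealp{hoeffding1963}; see also \citealp[Appendix~A]{cesabianchi2006}).
\begin{itemize}[leftmargin=*]
\item \emph{Hoeffding's lemma.} If $Z\in[-1,1]$ and $\beta>0$, then $\beta^{-1}\log\E e^{\beta Z}\le\E Z+\beta/2$.
\item \emph{The Azuma--Hoeffding inequality.} If $Z_1,\dots,Z_s\in[-2,2]$ each have conditional mean at most $c$ given the past, then $\Pr[Z_1+\dots+Z_s\ge sc+x]\le e^{-x^2/(8s)}$ for all $x\ge0$.
\end{itemize}

\begin{proof}
Multiplying by $s$, the test~\eqref{eq:test} becomes $X_s\ge b_s$, where
\[
X_s=\sum_{t\le s}\bigl[U(h_t,\theta_t)-U(\rho_t,\theta_t)\bigr],
\qquad
b_s=s\eta\log|A|+\sqrt{8(1+\alpha)s\log T}.
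\]
Let $\tau$ be the first $s\in\{1,\dots,T-1\}$ with $X_s\ge b_s$, and let $\tau=T$ if there is none.

\emph{Distance.} The distributions $D$ and $D_0$ agree on every sequence with $\tau=T$, so $\dtv(D,D_0)\le D_0(\tau<T)$. Under $D_0$, the increments of $X$ lie in $[-2,2]$. They have conditional mean at most $\eta\log|A|$, by Lemma~\ref{lem:softmax}(i) averaged over $a\sim h_t$. The Azuma--Hoeffding inequality gives $D_0(X_s\ge b_s)\le T^{-1-\alpha}$. Summing over $s$ gives $\dtv(D,D_0)\le T^{-\alpha}$.

\emph{Regret.} The decision maker plays $\rho_t$ for $t\le\tau$ and $h_t$ afterwards. Hence
\begin{equation}\label{eq:reduce}
T\,\extreg(\vmact,\vstate)=T\,\extreg(\bm h,\vstate)+X_\tau,
\qquad X_\tau\le X_{\tau-1}+2\le b_T+2.
\end{equation}
We bound the regret of $\bm h$ by the usual potential argument for exponential weights \citep[cf.][Section~2.3]{cesabianchi2006}. Put $m=|\Theta|$. We may assume $m\le T$, since otherwise the claimed bound exceeds $2$. We have $h_t(a)\propto e^{\beta_tG_{t-1}(a)}$, where
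\[
\beta_t=\frac{\sqrt T}{m+t-1},
\qquad
G_t(a)=\sum_{\theta\in\Theta}U(a,\theta)+\sum_{s\le t}U(a,\theta_s).
\]
Let $\Phi_\beta(G)=\beta^{-1}\log\bigl(|A|^{-1}\sum_ae^{\beta G(a)}\bigr)$. This lies between $\max G-\beta^{-1}\log|A|$ and $\max G$, and it is nondecreasing in $\beta$ by Jensen's inequality. By Hoeffding's lemma,
\[
\Phi_{\beta_{t+1}}(G_t)-\Phi_{\beta_t}(G_{t-1})
\le\Phi_{\beta_t}(G_t)-\Phi_{\beta_t}(G_{t-1})
=\frac1{\beta_t}\log\E_{a\sim h_t}e^{\beta_tU(a,\theta_t)}
\le U(h_t,\theta_t)+\frac{\beta_t}2 .
\]
Summing over $t$ and using $|G_0(a)|\le m$, we get
\[
T\,\extreg(\bm h,\vstate)\le2m+\frac{\log|A|}{\beta_{T+1}}+\frac12\sum_{t=1}^T\beta_t
\le2m+2\sqrt T\log|A|+\frac{\sqrt T}2(1+\log T).
\]
Substituting this into~\eqref{eq:reduce} and dividing by $T$ completes the proof.
\end{proof}

\end{document}
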